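\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\begin{document}

\title{The balanced $p$-median and $p$-maxian problems on a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the balanced $p$-median and $p$-maxian problems a tree is cut into $p$ subtrees, each served by one facility, and the transportation objective is traded against the largest load. Fathali and Zaferanieh treated the case $p=2$. For every fixed $p\ge3$ we solve the balanced $p$-maxian problem in $O(n^{\lfloor p/2\rfloor}\log^6n)$ time, although there are $\Theta(n^{p-1})$ partitions. The balanced $p$-median problem is solved in the same time, up to a factor logarithmic in the weights. Both problems are at least as hard as $(p-1)$-SUM. The diameter property stated for the balanced 2-maxian problem is shown to fail, and a correct form is proved for all $p$. That problem is still solvable in linear time, whereas the 2-median problem, balanced or classical, has algebraic complexity $\Theta(n\log n)$.
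\end{abstract}

\section{Introduction}

A location plan with good travel distances may leave one facility with most of the work. Fathali and Zaferanieh \cite{FZ} therefore combined the median and maxian objectives with the largest load of a facility. On a tree with $n$ vertices they gave an $O(n^2)$ algorithm for the balanced 2-median problem. Their main theorems state that the ends of a diameter solve the balanced 2-maxian problem, and that this problem takes linear time. In this paper we study both problems for any number $p$ of facilities.

Each criterion alone is well understood on trees. Tamir \cite{T96} solved the $p$-median problem in $O(pn^2)$ time. Gavish and Sridhar \cite{GS95} obtained $O(n\log n)$ time for $p=2$, and Auletta et al.\ \cite{APP96} report a linear time algorithm for placing two resources. Burkard et al.\ \cite{BFK07} solved the $p$-maxian problem in linear time by means of the diameter. Minimizing the largest load of $p$ subtrees is the min-max tree partitioning problem, for which we refer to Frederickson and Zhou \cite{FZh17}.

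Berman et al.\ \cite{BDTW09} studied location with equitable loads. Agnetis et al.\ \cite{AMP02} divided a tree into two or three districts with regard to both workload and diameter. For the models of \cite{FZ} with $p\ge3$ we know of no earlier exact method other than examining all $\binom{n-1}{p-1}$ sets of deleted edges.

We replace the exponent $p-1$ by $\lfloor p/2\rfloor$. In particular, three facilities can be located in nearly linear time. The results are listed below, where $p$ is fixed and $\omega$ is the total weight divided by the smallest positive weight.

\begin{center}
\small
\begin{tabular}{c|c|c|c}
 & balanced $p$-maxian & balanced $p$-median & lower bound\\ \hline
$p=2$ & $O(n)$ & $O(n\log n)$ & $\Omega(n\log n)$, median\\
$p=3$ & $O(n\log^6n)$ & $O(n\log^6n\log2\omega)$ & $\Omega(n\log n)$, both\\
$p\ge4$ & $O(n^{\lfloor p/2\rfloor}\log^6n)$ & $O(n^{\lfloor p/2\rfloor}\log^6n\log2\omega)$ & $(p-1)$-SUM, both
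\end{tabular}
\end{center}

Our starting point is the meet-in-the-middle idea of Horowitz and Sahni \cite{HS74}. Gupta et al.\ \cite{GLL18} also avoided enumerating all sets of deleted tree edges, for the $k$-cut objective and by matrix multiplication. Two difficulties arise here. The deleted edges need not fall into two independent halves, and the facility of the subtree between the two halves depends on both of them.

Section 2 defines the problems. Section 3 reduces them to a search for a best pair in a list of length $O(n^{\lfloor p/2\rfloor})$. This search is carried out for the median in Section 4 and for the maxian in Section 5, where the diameter property is also corrected. Section 6 contains the lower bounds.

\section{Problem definition}

Let $T=(V,E)$ be a tree with $n$ vertices, positive edge lengths and distance $d$. A vertex $v$ has a weight $w_v\ge0$, a service time $t_v\ge0$ and a load $z_v=w_vt_v$. Not all weights are zero. We identify a subtree with its vertex set. For $U\subseteq V$ let $w(U)$ and $z(U)$ be its total weight and load, and put
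$$D_U(x)=\sum_{v\in U}w_vd(v,x),\qquad D=D_V,\qquad Z=z(V).$$

Let $2\le p\le n$. A solution consists of the \emph{parts} $V_1,\dots,V_p$ left by deleting $p-1$ edges, and of distinct vertices $x_1,\dots,x_p$, where $x_j$ serves $V_j$. Put
$$f_1=f_2=\sum_{j=1}^pD_{V_j}(x_j),\qquad f_3=\max_jz(V_j).$$
For a given $\lambda\in[0,1]$ the balanced $p$-median and $p$-maxian problems are
\begin{align}
\min f_{pmed}&=\lambda f_1+(1-\lambda)f_3,&&x_j\in V_j\text{ for all }j,\label{med}\\
\max f_{pmax}&=\lambda f_2-(1-\lambda)f_3,&&x_j\notin V_j\text{ for all }j.\label{max}
\end{align}
As in the examples of \cite{FZ}, a client need not be served by its closest or farthest facility. For $p=2$ that paper replaces $f_3$ by $f_5=|z(V_1)-z(V_2)|=2f_3-Z$, which amounts to a change of $\lambda$.

Arithmetic operations and comparisons have unit cost. Unless stated otherwise $p$ is fixed, and the constants in $O(\cdot)$ depend on it. All algorithms are deterministic.

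The two subtrees left by deleting one edge are called \emph{branches}. For a branch $\beta$ we write this edge as $r_\beta u_\beta$, with $r_\beta\in\beta$. If $C$ is a subtree, the components of $T-C$ are branches, called the \emph{outer branches} of $C$. A part has at most $p-1$ outer branches, and it is always represented by them.

\begin{lem}\label{pre}
After $O(n)$ preprocessing, $w(C)$, $z(C)$ and $D_C(x)$ can be computed in constant time for any vertex $x$ and any subtree $C$ with at most $p-1$ outer branches.
\end{lem}

\begin{proof}
Root $T$. One upward and one downward pass give $D(x)$ for all $x$, and $w(\beta)$, $z(\beta)$, $D_\beta(r_\beta)$ for all branches. Distances and ancestor tests take constant time after linear preprocessing \cite{HT84}. We have
\begin{equation}\label{out}
D_\beta(x)=D_\beta(r_\beta)+w(\beta)\,d(r_\beta,x)\qquad(x\notin\beta).
\end{equation}
For $x\in\beta$ use $D_\beta=D-D_{V\setminus\beta}$. The values for $C$ are those for $V$ minus those for the outer branches.
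\end{proof}

We also use coordinates relative to a path $Q$ of $T$. Let $\eta(x)$ be the distance from $x$ to $Q$, and let $\pi(x)$ be the distance from a fixed end of $Q$ to the vertex of $Q$ nearest to $x$. Both follow in constant time from the distances of $x$ to the ends of $Q$. Unless $x$ and $y$ lie in the same component of $T-Q$,
\begin{equation}\label{coord}
d(x,y)=\eta(x)+|\pi(x)-\pi(y)|+\eta(y).
\end{equation}

\section{The edge deletion method by halves}

In this section $p\ge3$ and $h=\lfloor p/2\rfloor$. We consider the problem
\begin{equation}\label{gen}
\max\ \sum_{j=1}^pg_j(V_j)-(1-\lambda)\max_jz(V_j)
\end{equation}
over the partitions into $p$ labelled parts. Here $g_j(C)\in\mathbb R\cup\{-\infty\}$ is the score of a part $C$ with label $j$. We assume that a score can be evaluated in $O(\log n)$ time. Lemmas \ref{onemed} and \ref{far} will verify this for our two problems.

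\subsection{Records}

Fix a depth-first tour of $T$, viewed as a cyclic sequence of $\nu=2n-2$ steps in which each edge is traversed once in each direction. The \emph{arc} of a branch $\beta$ runs from the step entering $\beta$ to the step leaving it, both included. It consists of all steps along edges with an end in $\beta$. Hence two arcs are disjoint exactly when their branches are disjoint and nonadjacent.

Let $J\subseteq\{1,\dots,p\}$ with $1\le|J|\le h$. A \emph{configuration} of $(\beta,J)$ is a partition of $\beta$ into $|J|$ subtrees labelled by $J$. Its \emph{value} is the sum of their scores, and its \emph{peak} is their largest load. There are $O(n^{|J|-1})$ configurations of $(\beta,J)$.

A \emph{record} $L$ is formed as follows.
\begin{enumerate}
\item Choose branches $\beta_1,\dots,\beta_\ell$ whose arcs are disjoint and occur in this cyclic order. Choose disjoint nonempty label sets $J_1,\dots,J_\ell$ with
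\begin{equation}\label{size}
\ell-1+\max_i|J_i|\le h.
\end{equation}
\item Choose a number $B$ that is the peak of a configuration of some $(\beta_i,J_i)$.
\item For every $i$ take one configuration of $(\beta_i,J_i)$ of largest value among those of peak at most $B$. If for some $i$ there is none, no record is formed.
\end{enumerate}
Let $A_L$ be the total value of these configurations and $M_L$ their largest peak. We write $w_L$, $z_L$, $D_L$ for $w(U)$, $z(U)$, $D_U$ with $U=\beta_1\cup\dots\cup\beta_\ell$. The \emph{span} of $L$ runs from the step entering $\beta_1$ to the step leaving $\beta_\ell$. Numbering the steps modulo $\nu$, we write it as $[s_L,e_L]$ with $1\le s_L\le\nu$ and $s_L\le e_L<s_L+\nu$.

\begin{lem}\label{count}
There are $O(n^h)$ records, and they can be listed in $O(n^h\log n)$ time.
\end{lem}

\begin{proof}
There are $O(n^h)$ configurations in all. Evaluate them, sort those of each $(\beta,J)$ by peak, and store a best one for each prefix of the sorted list. Step 3 then takes $O(\log n)$ time. For given label sets there are $O(n^\ell)$ choices of branches, and $O(n^{\max_i|J_i|-1})$ choices of $B$ for each of them. By (\ref{size}) the product is $O(n^h)$.
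\end{proof}

Records $L$ and $R$ are \emph{compatible} if their spans are disjoint, they share no label, and exactly one label $j$ is used by neither. Their branches are then disjoint and nonadjacent. The remaining vertices therefore form a nonempty subtree $C=C(L,R)$, whose outer branches are those of $L$ and $R$. Giving $C$ the label $j$ yields a partition whose objective value is
\begin{equation}\label{phi}
\Phi(L,R)=A_L+A_R+g_j(C)-(1-\lambda)\max\{M_L,M_R,Z-z_L-z_R\}.
\end{equation}

\begin{lem}\label{pairs}
The optimum of (\ref{gen}) is the maximum of $\Phi$ over the compatible pairs.
\end{lem}

\begin{proof}
It suffices to find a pair that is at least as good as a given partition. Contracting its parts gives a tree with $p$ nodes. Let $C$ be the part at a centroid of this tree. Each outer branch of $C$ contains at most $h$ parts. Since $h<p-1$, the number $\delta$ of outer branches is at least two. List them in the cyclic order of their arcs, starting with one that contains the most parts. Let $q_1,\dots,q_\delta$ be their numbers of parts, so that $\sum_iq_i=p-1$.

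Put the first $\ell=\min\{h-q_1+1,\delta-1\}$ branches in one group and the others in a second group. The first group satisfies (\ref{size}). Let $q'$ be the largest $q_i$ in the second group. If $\ell=\delta-1$, that group satisfies (\ref{size}) because $q'\le h$. Otherwise it does so because
$$(\delta-\ell)-1+q'=(q_1+q'+\delta-2)-h\le p-1-h\le h.$$

For each group keep its branches and label sets, and let $B$ be the largest load of a part in the group. This defines two compatible records. Substituting their configurations for the given ones leaves $C$ unchanged, does not decrease the sum of the scores, and does not increase the largest load.
\end{proof}

\subsection{Blocks}

We next remove the compatibility condition and the maximum in (\ref{phi}), using multidimensional divide-and-conquer \cite{B80}. A \emph{block} is a pair $(\mathcal L,\mathcal R)$ of nonempty lists of records, together with a label $j$ and numbers $c_L$, $c_R$ for its records, with the following property. Every pair $(L,R)\in\mathcal L\times\mathcal R$ is compatible, has the missing label $j$, and satisfies
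\begin{gather}
e_L<s_R,\qquad e_R<s_L+\nu,\label{span}\\
\Phi(L,R)=c_L+c_R+g_j(C(L,R)).\label{sep}
\end{gather}
The size of the block is $|\mathcal L|+|\mathcal R|$.

\begin{lem}\label{blocks}
From any set of $N$ records one can construct, in $O(N\log^4n)$ time, blocks of total size $O(N\log^4n)$ such that every compatible pair of these records occurs, in some order, in a block.
\end{lem}

\begin{proof}
Order a pair so that $s_L\le s_R$. Its spans are then disjoint exactly when (\ref{span}) holds. Treat separately each choice of the labels used by $L$ and by $R$, and each of the three cases
\begin{align*}
&M_L\ge M_R,&&M_L+z_L\ge Z-z_R;\\
&M_L\le M_R,&&Z-z_L\le M_R+z_R;\\
&M_L+z_L\le Z-z_R,&&Z-z_L\ge M_R+z_R.
\end{align*}
The cases cover all pairs. The maximum in (\ref{phi}) equals $M_L$, $M_R$ and $Z-z_L-z_R$, respectively, which gives (\ref{sep}). It remains to enforce four inequalities, each comparing a number of $L$ with a number of $R$.

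To enforce one inequality, sort the two lists together by these numbers, breaking ties so that $L$ precedes $R$ exactly when the inequality holds. Output the records $L$ of the first half together with the records $R$ of the second half, and recurse on both halves. The output covers exactly the required pairs, and each record occurs in it $O(\log n)$ times. Apply the next inequality to each output pair of lists. Four rounds give the stated bounds.
\end{proof}

\section{Balanced $p$-median problem on a tree}

Problem (\ref{med}) is the negative of (\ref{gen}) with $g_j(C)=-\lambda\min_{x\in C}D_C(x)$. Root $T$, and let $T_x$ consist of $x$ and its descendants. If $w(C)>0$, the vertices $x$ with $w(C\cap T_x)>w(C)/2$ form a path starting at the root. Let $m(C)$ be its last vertex. No component of $T-m(C)$ carries more than half of the weight of $C$. Since $C$ is connected, $m(C)\in C$. Moreover $D_C$ does not decrease along any path leaving $m(C)$, so $m(C)$ is a median of $C$. This is Goldman's criterion \cite{G71}.

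\begin{lem}\label{onemed}
After $O(n\log n)$ preprocessing, a median of a subtree $C$ with at most $p-1$ outer branches can be found in $O(\log n)$ time.
\end{lem}

\begin{proof}
We may assume $w(C)>0$. In preorder, $C$ is a union of $O(1)$ intervals. Prefix sums therefore give the weight of $C$ in any interval in constant time. By binary search find the first vertex $y$ at which the accumulated weight of $C$ reaches $w(C)/2$. Every interval carrying more than half of $w(C)$ contains $y$. Since $T_{m(C)}$ is such an interval, $m(C)$ is $y$ or an ancestor of $y$. It is found by a second binary search, using pointers from each vertex to its $2^i$-th ancestors.
\end{proof}

The median of $C(L,R)$ depends on both records. The next lemma shows that, once $w(C)$ is known within a factor of two, either record confines it to a bounded number of paths.

\begin{lem}\label{chains}
Let $0<2\tau\le w(V)$. In $O(n)$ time one can construct a family of vertex-disjoint paths, and for each vertex $u$ a subfamily $\mathcal P(u)$ of $O(1)$ paths, with the following property. If a subtree $C$ has at most $p-1$ outer branches and $2\tau\le w(C)<4\tau$, then for every $u\in C$ the vertex $m(C)$ lies on a path of $\mathcal P(u)$.
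\end{lem}

\begin{proof}
Call $v$ \emph{heavy} if $w(T_v)\ge\tau$. The heavy vertices form a subtree containing the root. A \emph{fork} is a vertex $f$ with $k_f\ge2$ heavy children. Delete the edges from the forks to their heavy children. The heavy subtree falls into vertex-disjoint paths, each containing at most one fork. These paths form the family.

Call two paths neighbours if they are joined by a deleted edge from a fork $f$ with $k_f\le p+2$ to a child of $f$. A path has at most $p+3$ neighbours. Let $u'$ be the lowest heavy vertex on the path from the root to $u$. Let $\mathcal P(u)$ consist of the paths that can be reached from the path containing $u'$ in at most $2p+2$ moves between neighbours. The size and time bounds follow.

Let $C$ be as stated, let $u\in C$, and let $t$ be the highest vertex of $C$. Both $t$ and $m(C)$ are heavy. Thus $u'\in C$, and the path from $u'$ to $m(C)$ consists of heavy vertices of $C$. Let $F$ be the set of forks in $C$. We claim that
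\begin{equation}\label{forks}
\sum_{f\in F}(k_f-1)\le p+1.
\end{equation}
Assume $F\ne\emptyset$ and start with the collection $\{T_t\}$. While a member contains a fork of $F$, take the highest fork of that member, which also lies in $C$. Replace the member by the subtrees rooted at the heavy children of this fork. Each fork of $F$ is used once. We end with $1+\sum_{f\in F}(k_f-1)$ disjoint subtrees $T_y$, each of weight at least $\tau$ and with the parent of $y$ in $C$. At most three of them lie inside $C$. Each of the others contains an outer branch of $C$. So there are at most $p+2$ of them, which proves (\ref{forks}).

By (\ref{forks}), $|F|\le p+1$ and $k_f\le p+2$ for all $f\in F$. The path from $u'$ to $m(C)$ uses at most two deleted edges below each fork of $F$. It therefore makes at most $2p+2$ moves, all between neighbours.
\end{proof}

\begin{lem}\label{medblock}
Let $P$ be a path of $T$ stored in an array. For a block of size $N$, the maximum of
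$$c_L+c_R-\lambda D_{C(L,R)}(x)$$
over $L\in\mathcal L$, $R\in\mathcal R$ and $x\in P\cap C(L,R)$ can be found in $O(N\log^2n)$ time.
\end{lem}

\begin{proof}
The vertices of $P$ outside the branches of $L$ form a subpath, possibly empty. Put $\psi_L(x)=c_L+\lambda D_L(x)$ on this subpath and $\psi_L(x)=-\infty$ elsewhere. Define $\psi_R$ likewise. Since $D_{C(L,R)}=D-D_L-D_R$, we have to maximize
\begin{equation}\label{env}
\max_{L\in\mathcal L}\psi_L(x)+\max_{R\in\mathcal R}\psi_R(x)-\lambda D(x)
\end{equation}
over the vertices of $P$.

Use the coordinates relative to $P$. By (\ref{out}) and (\ref{coord}), the finite part of each $\psi_L$ and $\psi_R$ is given by at most $p$ line segments over the $\pi$-axis, with ends at vertices. Extend each segment at both ends by a third of the shortest edge length. This changes no value at a vertex, and no segment now ends at a vertex.

The upper envelope of $O(N)$ segments can be computed in $O(N\log N)$ time \cite{H89}. The two envelopes divide the axis into $O(N\log N)$ intervals, on each of which their sum is linear or $-\infty$. By (\ref{coord}), $D$ is a convex function of $\pi$ along $P$. So (\ref{env}) is concave on each interval where it is finite, and binary search finds the best vertex there in $O(\log n)$ time.
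\end{proof}

Let $w_0$ be the smallest positive weight and $\omega=w(V)/w_0$. If the weights are numbers of clients, then $\omega$ is at most the total number of clients.

\begin{thm}\label{thmed}
The balanced $p$-median problem on a tree can be solved in $O(n\log n)$ time for $p=2$, and in $O(n^{\lfloor p/2\rfloor}\log^6n\,\log2\omega)$ time for each fixed $p\ge3$.
\end{thm}

\begin{proof}
For $p=2$ apply Lemmas \ref{pre} and \ref{onemed} to both sides of every edge.

For $p\ge3$ list the records. For each $\tau=2^{i-1}w_0$ with $0\le i\le\log_2\omega$, construct the paths of Lemma \ref{chains}. Assign each record to all paths of $\mathcal P(u_{\beta_1})$, where $\beta_1$ is its first branch. For each path $P$, apply Lemma \ref{blocks} to its records and Lemma \ref{medblock} to the resulting blocks. A record is assigned to $O(1)$ paths, so one value of $\tau$ takes $O(n^h\log^6n)$ time. Every value found is the value of $-f_{pmed}$ at a feasible solution.

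By Lemma \ref{pairs} there is an optimal pair $(L,R)$. Let $C=C(L,R)$. If $w(C)>0$, one of the values of $\tau$ satisfies $2\tau\le w(C)<4\tau$. The vertices $u_{\beta_1}$ of both records lie in $C$. Hence both records are assigned to the unique path containing $m(C)$, and the optimum is found.

The pairs with $w(C)=0$ are treated separately. Apply Lemma \ref{blocks} to all records, with the fifth inequality $w_L\ge w(V)-w_R$. In the resulting blocks $g_j(C)=0$, so $c_L$ and $c_R$ are maximized independently. This takes $O(n^h\log^5n)$ time.
\end{proof}

For $p=2$ the balance term depends only on the deleted edge, so that case is a routine extension of the bound of Gavish and Sridhar \cite{GS95}. Its optimality is proved in Section 6.

\section{Balanced $p$-maxian problem on a tree}

\subsection{The diameter property}

Theorem 1 of \cite{FZ} states that for $p=2$ some optimal solution has its facilities at the ends of a diameter. This can fail when the best edge to delete lies off the diameter.

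\begin{exam}\label{ex}
Take a star with centre $o$ and leaves $a,b,u$ at distances $2,2,1$. Let $w_o=0$, $w_a=w_b=1$ and $w_u=2$. Let all service times be one and $\lambda=\frac14$. The only diameter joins $a$ and $b$.

Deleting $oa$ or $ob$ gives $f_2\le14$ and $f_3=3$, so $f_{pmax}\le\frac54$. Deleting $ou$ and placing the facilities at $u$ and $a$ gives $f_2=12$ and $f_3=2$, so $f_{pmax}=\frac32$. Hence every optimal solution deletes $ou$ and has a facility at $u$.

Dropping the condition $x_j\notin V_j$ does not restore the property, since deleting $ou$ with facilities at $a$ and $b$ gives $f_2=10$ and $f_{pmax}=1$. With $f_5$ in place of $f_3$ the three values are $2$, $3$ and $\frac52$, and the conclusion is the same.
\end{exam}

The next theorem shows that, for any $p$, one exceptional facility is enough. It extends the diameter argument of Burkard et al.\ \cite{BFK07}.

\begin{thm}\label{core}
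For every $p\ge2$ one can find in $O(pn)$ time a set $K$ of at most $4p-2$ vertices, depending only on $p$ and the distances, such that every partition into $p$ parts has a best choice of facilities with at most one facility outside $K$. If facilities are allowed to coincide, the two ends of any diameter can be taken as $K$.
\end{thm}

\begin{proof}
Let $a,b$ be a farthest pair of a set $U\subseteq V$ with $|U|\ge2$. Let $o$ be the midpoint of the path joining them, possibly inside an edge. For each $x\in U$ the path from $x$ to one of $a,b$ passes through $o$, so $d(o,x)\le d(a,b)/2$. Suppose that a part $V_j$, together with its edges, avoids $o$. It then lies in one component of $T-o$, and this component misses one of $a,b$, say $a$. Thus $a\notin V_j$ and
\begin{equation}\label{dom}
d(v,a)=d(v,o)+d(a,b)/2\ge d(v,x)\qquad(v\in V_j,\ x\in U).
\end{equation}
At most one part contains $o$. Taking $U=V$ proves the last assertion.

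For distinct facilities, take $K=V$ if $n\le4p-2$. Otherwise remove a farthest pair from $V$, then a farthest pair from the remaining set, and so on, $2p-1$ times. Each pair is found by two farthest-vertex searches in $T$. Let $K$ be the union of these pairs.

Count their $2p-1$ midpoints with multiplicity. At most one part contains $p$ or more of them. Take a best choice of facilities, and let $V_j$ be any other part with $x_j\notin K$. This part avoids at least $p$ midpoints, and $x_j$ belongs to every set from which a pair was removed. By (\ref{dom}), at least $p$ distinct vertices of $K\setminus V_j$ serve $V_j$ at least as well as $x_j$. One of them is not occupied by the other $p-1$ facilities, and we move $x_j$ there. Repeating this proves the theorem.
\end{proof}

\subsection{The algorithm}

By Theorem \ref{core} we may try all sequences $k_1,\dots,k_{p-1}$ of distinct vertices of $K$, and require $x_j\in F_j$, where
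\begin{equation}\label{lists}
F_j=\{k_j\}\quad(j<p),\qquad F_p=V\setminus\{k_1,\dots,k_{p-1}\}.
\end{equation}
The facilities are then automatically distinct. So (\ref{max}) reduces to $O(1)$ instances of (\ref{gen}) with
$$g_j(C)=\max\{\lambda D_C(x):x\in F_j\setminus C\},\qquad\max\emptyset=-\infty.$$
For a branch $\beta$ meeting $F_j$, let $x_j(\beta)$ be a vertex of $F_j\cap\beta$ farthest from $r_\beta$.

\begin{lem}\label{far}
For any $F_j\subseteq V$, all vertices $x_j(\beta)$ can be found in $O(n)$ time. If $g_j(C)$ is finite, it is attained at $x_j(\beta)$ for an outer branch $\beta$ of $C$. Hence a score can be evaluated in constant time.
\end{lem}

\begin{proof}
Root $T$. An upward pass finds $x_j(\beta)$ for the branch below each edge. A downward pass, keeping the two best directions at each vertex, finds it for the branch above each edge. If $x$ lies in an outer branch $\beta$ of $C$, then $D_C(x)=D_C(r_\beta)+w(C)d(r_\beta,x)$. This gives the second assertion, and Lemma \ref{pre} gives the third.
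\end{proof}

\begin{lem}\label{path}
For a block of size $N$ one can find in $O(N)$ time the ends of a path $Q$ such that no component of $T-Q$ meets both a branch of a record of $\mathcal L$ and a branch of a record of $\mathcal R$.
\end{lem}

\begin{proof}
Let $\sigma=\max_{\mathcal L}e_L$ and $\rho=\max_{\mathcal R}e_R$. By (\ref{span}), all spans of $\mathcal L$ lie in $I_1=[\rho-\nu+1,\sigma]$ and all spans of $\mathcal R$ lie in $I_2=[\sigma+1,\rho]$. These two intervals partition the tour. Let $Q$ join the vertices reached by the steps $\sigma$ and $\rho$.

A component $\gamma$ of $T-Q$ is a branch. If it met branches of both kinds, its arc would contain steps of both $I_1$ and $I_2$. Two consecutive steps of the arc would then lie in different intervals. The vertex between them would belong to $\gamma$ and be an end of $Q$, which is impossible.
\end{proof}

\begin{lem}\label{maxblock}
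The maximum of $\Phi$ over a block of size $N$ can be found in $O(N\log^2n)$ time.
\end{lem}

\begin{proof}
By Lemma \ref{far}, the facility of $C(L,R)$ can be taken to be $x_j(\beta)$ for a branch $\beta$ of $L$ or of $R$. We treat the first case; the second is symmetric. There are $O(N)$ pairs $(L,x)$ with $x=x_j(\beta)$ and $\beta$ a branch of $L$. Such an $x$ lies outside $C(L,R)$ for every $R\in\mathcal R$. The best value for $(L,x)$ is therefore
$$c_L+\lambda\bigl(D(x)-D_L(x)\bigr)+G(x),\qquad G(x)=\max_{R\in\mathcal R}\bigl(c_R-\lambda D_R(x)\bigr).$$
It remains to evaluate $G$ at these $O(N)$ vertices.

Use the coordinates relative to the path $Q$ of Lemma \ref{path}. By (\ref{out}) and (\ref{coord}), at each of these vertices
$$D_R(x)=\sum_{\gamma}\Bigl(D_\gamma(r_\gamma)+w(\gamma)\bigl(\eta(x)+|\pi(x)-\pi(r_\gamma)|+\eta(r_\gamma)\bigr)\Bigr),$$
where $\gamma$ runs over the branches of $R$. Thus the $\pi$-axis splits into at most $p$ intervals, on each of which $c_R-\lambda D_R$ is an affine function of $(\pi,\eta)$.

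Build a balanced binary tree whose leaves are the query vertices, sorted by $\pi$. The leaves in an interval are the leaves below $O(\log N)$ nodes. Store the affine function of the interval at these nodes, so that $O(N\log N)$ functions are stored in all. Then $G(x)$ is the maximum at $(\pi(x),\eta(x))$ of the functions stored on the path from the root to the leaf $x$.

The maximum of $s$ affine functions of two variables can be evaluated in $O(\log2s)$ time after $O(s\log2s)$ preprocessing, by a three-dimensional convex hull and planar point location \cite{PH77,K83}. Do this at every node. The preprocessing takes $O(N\log^2N)$ time, and each value $G(x)$ takes $O(\log^2N)$ time.
\end{proof}

\begin{thm}\label{thmax}
The balanced $p$-maxian problem on a tree can be solved in $O(n)$ time for $p=2$, and in $O(n^{\lfloor p/2\rfloor}\log^6n)$ time for each fixed $p\ge3$. The same bounds hold if facilities are allowed to coincide.
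\end{thm}

\begin{proof}
For $p=2$ the facilities lie on opposite sides of the deleted edge, so they are distinct. Take $F_1=F_2=V$ and evaluate every edge of $T$ in constant time by Lemmas \ref{pre} and \ref{far}.

For $p\ge3$ consider each choice of the sets (\ref{lists}), or the single choice $F_j=V$ if facilities may coincide. List the records by Lemma \ref{count}, form blocks of total size $O(n^h\log^4n)$ by Lemma \ref{blocks}, and apply Lemma \ref{maxblock} to each block. By Lemma \ref{pairs} the best pair found gives an optimal solution.
\end{proof}

\section{Complexity results}

The $\Omega(n\log n)$ bounds below hold for algebraic computation trees, that is, for algorithms using arithmetic operations and comparisons on real inputs. We use the theorem of Ben-Or \cite{BO83}: deciding membership in a subset of $\mathbb R^m$ with $\kappa$ connected components requires depth $\Omega(\log\kappa)-O(m)$. A lower bound of this kind for a covering problem on trees was given by Spoerhase \cite{S10}. The value of a solution can be computed in linear time, so it suffices to consider the optimal value.

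\begin{thm}\label{lower2}
The classical 2-median problem on a tree requires $\Omega(n\log n)$ operations in the algebraic computation tree model. So does the balanced 2-median problem, for every $\lambda>0$.
\end{thm}

\begin{proof}
Let $m\ge3$ and $s\in[1,m]^m$, and put $c=2m^3+m(m+1)/2$. Take a path $y_0,\dots,y_m$ with unit lengths. Give $y_1,\dots,y_{m-1}$ weight $1$, give $y_m$ weight $2m^2+1$, and give $y_0$ weight $2m^2+m+1-2\sum_is_i$. For $i=1,\dots,m$ attach to $y_0$ a leaf $u_i$ of weight $2s_i$ at distance $(c+1-s_i^2)/(2s_i)$. All these numbers are positive. Put
$$S=\sum_iw_{u_i}d(u_i,y_0)=\sum_i(c+1-s_i^2).$$

The optimal 2-median cost is the minimum, over all edges, of the sum of the 1-median costs of the two sides. The side containing $y_0$ always has weight at least $2m^2-m+1>4m$, so no leaf $u_i$ is a median of that side. Deleting a path edge therefore costs at least $S$. Deleting $y_0u_i$ and placing the facilities at $u_i$ and $y_j$ costs
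$$S-(c+1-s_i^2)+(2m^2+m+1-2s_i)j+\sum_{l=1}^m|l-j|+2m^2(m-j).$$
Since $\sum_l|l-j|=j^2-(m+1)j+m(m+1)/2$, this equals $S-1+(j-s_i)^2$.

Hence the optimum exceeds $S-1$ exactly when no $s_i$ is an integer. These points $s$ form a set with $(m-1)^m$ components. The tree has $2m+1$ vertices and is built with $O(m)$ operations, so Ben-Or's theorem gives the bound. For the balanced problem take all service times equal to zero.
\end{proof}

Thus the algorithm of \cite{GS95} is optimal in this model. The proof uses arbitrary real lengths and weights. A linear bound such as the one reported in \cite{APP96} can therefore hold only for restricted data or with additional operations.

For $p\ge3$ one construction serves both problems.

\begin{lem}\label{red}
Let $k=p-1\ge2$ and $r\ge k-1$. Given positive numbers $a_1<\dots<a_m$ and $b_1,\dots,b_r$, put $b(S)=\sum_{j\in S}b_j$ and
$$\Delta=\min\{|a_i-b(S)|:\ 1\le i\le m,\ |S|=k-1\}.$$
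For each of (\ref{med}) and (\ref{max}) one can construct, with a linear number of operations, an instance with $m+r+p$ vertices and $\lambda=\frac12$ whose optimal value yields a number in $[\Delta,\Delta+m]$.
\end{lem}

\begin{proof}
Let $N=a_m+\sum_jb_j$. Take a vertex $o$ of weight $m+r$, and attach to it
\begin{itemize}
\item a path $o,y_1,\dots,y_m$ with edge lengths $1/m$ and weights $w_{y_i}=1$;
\item $k$ leaves of weight zero at distance $2$;
\item leaves $u_1,\dots,u_r$. For the median, $u_j$ has weight $1$ and distance $N-b_j$. For the maxian, it has weight $N-b_j$ and distance $1$.
\end{itemize}
Let $\Gamma$ be $w(V)$ times the diameter, so that $0\le f_1,f_2\le\Gamma$ for every solution. Put $B=\Gamma+4N$ and $H=(r+1)B$. Choose the service times so that
$$z_{u_j}=B+2b_j,\qquad z(\{y_i,\dots,y_m\})=H-a_i,\qquad Z=2H+(k-1)B.$$
The loads on the path are positive. The last equation defines $z_o$, and $z_o\ge H-rB-2N>0$.

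Call a partition \emph{regular} if it cuts off one tail $\{y_i,\dots,y_m\}$ and $k-1$ leaves $u_j$, $j\in S$. The tail has load $H-a_i$ and the part of $o$ has load $H+a_i-2b(S)$. Each of these leaves has load at most $B+2N\le H-a_i$. So
\begin{equation}\label{reg}
f_3=H-b(S)+|a_i-b(S)|\le H+N.
\end{equation}
In any other partition, either no path edge is deleted or at most $k-2$ leaves $u_j$ are cut off. The part of $o$ then has load at least $Z-kB-2N$ or $Z-H-(k-2)B-2N$, respectively. Both numbers are at least $H+B-2N>H+N+\Gamma$. Hence every optimal partition is regular.

Consider a regular partition in the median instance. The vertex $o$ carries half of the total weight, so it is a median of its part. The vertices $y_1,\dots,y_m$ contribute some $\theta\in[0,m]$ to the cost. Thus the best value of $f_1$ is
$$\sum_j(N-b_j)-(k-1)N+b(S)+\theta.$$

In the maxian instance, every vertex outside the part $C$ of $o$ is within distance $1$ of $o$, and every vertex is within distance $2$ of $o$. The triangle inequality gives
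$$f_2\le D(o)+w(C)+2w(V\setminus C)=D(o)+w(V)+(k-1)N-b(S)+m-(i-1).$$
Equality is attained by serving $C$ from a leaf $u_j$ with $j\in S$, and the other $k$ parts from the $k$ leaves of weight zero.

By (\ref{reg}), the best values of $f_1+f_3$ and of $f_3-f_2$ for a regular partition each equal a known constant, plus $|a_i-b(S)|$, plus a number in $[0,m]$. Minimizing over the regular partitions proves the lemma.
\end{proof}

The $k$-SUM problem asks, for $k$ sets of $n$ integers, whether one element can be chosen from each set so that the sum is zero.

\begin{thm}\label{lowerp}
The following hold for both the balanced $p$-median and the balanced $p$-maxian problem on a tree, with $\lambda=\frac12$.
\begin{enumerate}
\item For $p=3$, $\Omega(n\log n)$ operations are required in the algebraic computation tree model.
\item For fixed $p\ge3$, $(p-1)$-SUM reduces in $O(n\log n)$ time to one instance with $O(n)$ vertices.
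\item If $p$ is part of the input, the problem is NP-hard.
\end{enumerate}
\end{thm}

\begin{proof}
1. For $s\in[1,m]^m$ apply Lemma \ref{red} with $r=m$, $a_i=4mi$ and $b_j=4ms_j$. Accept $s$ if the resulting number exceeds $m$. A point with an integer coordinate has $\Delta=0$ and is rejected. A point with all coordinates in $\mathbb Z+\frac12$ has $\Delta=2m$ and is accepted. So the accepted set has at least $(m-1)^m$ components, and Ben-Or's theorem applies.

2. Let $k=p-1$, let the sets be $A_1,\dots,A_k\subseteq[-U,U]$, and put $\Lambda=kU+1$. As the $b_j$ take the numbers $a+\Lambda k^{l-1}$ with $a\in A_l$ and $l<k$. As the $a_i$ take the numbers $-a+\Lambda\sum_{l<k}k^{l-1}$ with $a\in A_k$, in increasing order. Suppose that $a_i=b(S)$, where $S$ contains $n_l\le k-1$ numbers arising from $A_l$. Since $\Lambda>kU$, we have $\sum_{l<k}n_lk^{l-1}=\sum_{l<k}k^{l-1}$, and hence all $n_l=1$. It follows that $\Delta=0$ exactly when the $k$-SUM instance has a solution. After all numbers are multiplied by $2m$, either $\Delta=0$ or $\Delta\ge2m$. Lemma \ref{red} distinguishes these cases.

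3. Take $m=1$ and positive even integers. Lemma \ref{red} then decides the subset sum problem with a prescribed number $p-2$ of summands, which is NP-hard. All constructed numbers have polynomial length.
\end{proof}

The median instances of Lemma \ref{red} have $\omega=O(n)$. For odd $p\ge5$, an $O(n^{\lfloor p/2\rfloor-\varepsilon})$ algorithm for either problem would solve $k$-SUM for the even number $k=p-1$ with an exponent below $k/2$. We know of no such algorithm. For odd $k$ the exponent $\lceil k/2\rceil$ has recently been lowered \cite{AV26,CIMY26}, so for even $p\ge4$ the reduction leaves a gap.

\section{Summary and conclusion}

For every fixed $p$, the balanced $p$-maxian and $p$-median problems on a tree can be solved in time $n^{\lfloor p/2\rfloor}$ up to logarithmic factors. In the maxian problem all facilities but one can be confined to $4p-2$ vertices obtained from successive diameters. This problem takes linear time for $p=2$. In the algebraic model, linear time is impossible for the balanced 3-maxian problem and for the 2-median problem.

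We have not tried to minimize the powers of $\log n$. It remains open whether the factor $\log2\omega$ in Theorem \ref{thmed} can be removed, and whether the recent algorithms for $k$-SUM can lower the exponent for even $p\ge4$.

\end{document}
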